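\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}[theorem]{Open Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\PP}{\mathop{\mathbb{P}}\nolimits}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathbf{1}}
\newcommand{\erm}{\mathsf{ERM}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\spn}{\operatorname{span}}

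\title{Smart Networks: \\ Instance-Optimal Learning of ReLU Networks on Every Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervised learner is \emph{smart} if, on every marginal distribution, it does about as well as the best learner that is told the marginal. Smart learners do not exist for general hypothesis classes. Dughmi and Pour recovered a positive result through two concessions, both necessary in general: the learner competes only with guarantees that can be certified from unlabeled data, and it uses quadratically more samples.

We show that fully connected ReLU networks need neither concession. For width $k$ and depth $L$, empirical risk minimization with $m\cdot L\log^3(kL)\cdot\mathrm{poly}(1/\eta)$ samples has error at most $\eta$ plus twice the best error attainable from $m$ samples with the marginal known. This holds for every marginal in every input dimension. A variant of the learner removes the factor of two, and a similar theorem holds for agnostic learning. Up to the same factors, we determine the learning curve of networks under each marginal: it is half the probability that remains after deleting an affine flat and a finite set of the appropriate size. The architecture matters. Once the weights of two neurons are tied, knowing the marginal can save a factor linear in the dimension.
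\end{abstract}

\section{Introduction}\label{sec:intro}

The VC dimension of a neural network describes its sample complexity under the worst distribution of inputs. Actual inputs are believed to be highly structured, and much effort goes into extracting that structure from unlabeled data before any labels are used. This raises two questions. Which input distributions make networks easier to learn? And must a learner know the distribution in order to benefit?

We answer both questions for fully connected ReLU networks. At any fixed depth and accuracy, the answers are tight up to factors polylogarithmic in the width. Our concern is the number of labeled samples, and we disregard computation. Throughout, the distribution of unlabeled data, or \emph{marginal}, is arbitrary, and the target network is chosen adversarially given the marginal.

\subsection*{Distribution-Fixed and Smart Learning}

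A \emph{distribution-fixed} learner \cite{BI91} is given the marginal exactly, so it can simulate any use of unlabeled data. Ben-David, Lu and P\'al \cite{BLP08} showed that this saves only a constant factor for some basic classes on the real line under smooth marginals, and conjectured that the phenomenon is general. Darnst\"adt and Simon \cite{DS11} called a supervised learner \emph{smart} if it competes with the distribution-fixed optimum marginal by marginal.

There are classes with no smart learner \cite{DKRZ94,DSS13}. For a class of finite VC dimension, the factor saved by knowing the marginal is at most roughly that dimension \cite{DSS13}, and this is attained by coordinate projections on the Boolean cube \cite{GPS19}. On the other hand, nothing is saved for the class of all functions \cite{GPS19}. Tight distribution-fixed bounds are also known for halfspaces under uniform and log-concave marginals \cite{Lon95,BL13}.

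\subsection*{From Relatively Smart Learning Back to Smart Learning}

Dughmi and Pour \cite{DP26a} traced the failure of smart learning to guarantees that cannot be verified from unlabeled data. Their \emph{relatively smart} learners compete only with certifiable guarantees. They proved that such learners exist for every class if $m$ samples are increased to about $m^2$, and that this increase is unavoidable. They later showed that empirical risk minimization (ERM) is such a learner \cite{DP26b}.

The classes behind these lower bounds share a feature. They shatter large samples, yet under the marginal they are well approximated by a few functions. The simplest example in \cite{DP26a} consists of the nearly constant functions on a large finite set. Neural networks are known for fitting arbitrary labels, and a network can do so by changing its values on a set of negligible probability. It is therefore natural to suspect that networks behave like these examples under a suitable marginal. We prove that no such marginal exists.

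\subsection*{Our Results}

Consider networks on $\RR^d$ with $L$ hidden layers of width $k$. Two kinds of structure in the marginal plainly help. If the data lie on a low-dimensional affine flat, most of the first-layer parameters are irrelevant. If the data lie in a small finite set, the labels can be memorized. We call the union of a flat and a finite set a \emph{core}. Its cost is essentially the number of parameters relevant on the flat plus the size of the finite set. Let $\tau(\D,s)$ be the least probability that $\D$ leaves outside a core of cost at most $s$.

Our main result (Theorem~\ref{thm:curve}) says that no other structure helps. Up to an additive error and a rescaling of $m$, the optimal error of a learner that knows $\D$ is $\tau(\D,m)/2$. It follows (Theorem~\ref{thm:smart}) that ERM is smart, with a factor $2$ in the error, an additive error $\eta$, and
\[
O\!\left(m\cdot L\log^3(kL)\cdot\eta^{-3}\log^2(2/\eta)\right)
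\]
samples in place of $m$. A simple variant of ERM achieves the factor $1$. The blowup is linear in $m$ and independent of $d$. In comparison, the general bound of \cite{DSS13} loses a factor of at least about $kd$, and the bounds of \cite{DP26a,DP26b} square $m$ and apply only to certifiable rates.

We also show that ERM is smart in the agnostic setting, with no additive error (Theorem~\ref{thm:agnostic}). Finally, smartness is not inherited by subclasses. For a network of two neurons with tied weights, knowing the marginal can reduce the number of labels from $\Omega(d)$ to a constant (Theorem~\ref{thm:tied}).

\subsection*{Connection to Memorization and Discrete Geometry}

Baum \cite{Bau88} showed that $O(n/d)$ threshold units can memorize $n\ge d$ points in general position, by enclosing $d$ points at a time in a thin slab. Bubeck, Eldan, Lee and Mikulincer \cite{BELM20} gave a ReLU version, and we use their way of simulating a gate by two ReLUs. Our use of the deeper layers follows \cite{YSJ19,DDF22}.

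Memorization does not imply a distribution-fixed lower bound, as the nearly constant functions show. We need slabs that are chosen before the sample is drawn and that carry real probability. We also cannot assume general position. For a finite set, a substitute for general position is the higher-dimensional Sylvester--Gallai theorem \cite{Han65,BE67}, which provides many independent points whose span contains no other point; see \cite{NN21} for general matroids. We prove a counting version for distributions. To give the slabs probability, we combine it with the sampling method of Clarkson and Shor \cite{CS89} and an estimate for hyperplane arrangements, obtained by adapting the induction of \cite{ESS93,AMS94}. The last step uses Forster's transform \cite{For02} and the Brascamp--Lieb inequality \cite{Bal89,CC09}.

\subsection*{Roadmap}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:realizable} states the realizable results and derives them from a structural theorem, which is proved in Section~\ref{sec:linear}. Section~\ref{sec:beyond} treats agnostic learning and tied weights. Appendix~\ref{app:tools} lists the published results that we use, and the remaining appendices contain deferred proofs.

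\subsection*{Basic Notation}

We identify $x\in\RR^d$ with $(x,1)\in E:=\RR^{d+1}$ and write $\X\subset E$ for the set of such points. Affine functions then become linear functionals on $E$, and a flat of dimension $r$ becomes a linear subspace of dimension $r+1$. Distinct points of $\X$ are never proportional. For a measure $\mu$, we write $\mu|_Y$ for its unnormalized restriction to $Y$. Logarithms and mutual information $I(\cdot\,;\cdot)$ use base $e$ unless indicated. The letters $C,c$ denote positive absolute constants that may change from line to line; we do not optimize them, and some are very large. We assume the usual measurability of learners. The measure of a subspace, or of a union of a fixed number of subspaces, is upper semicontinuous on the relevant compact Grassmannians. Hence all optima over subspaces and cores below are attained.

\section{Smart Learning of Networks}\label{sec:model}

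Fix integers $d\ge1$, $k\ge8$ and $L\ge1$. Let $\N$ be the class of classifiers $\id[F>0]$ on $\RR^d$, where $F$ is computed by a fully connected network with $L$ hidden layers of $k$ ReLUs each and an affine output. Weights and biases are arbitrary reals. Learners may be randomized and improper. We use $\erm$ to denote any rule that returns a member of $\N$ with the least training error.

\begin{definition}[Error rates]
For a learner $\A$ and a marginal $\D$, let $\eps_\A(\D,m)$ be the supremum over $h\in\N$ of the expected error of $\A$ when it is trained on $m$ independent draws from $\D$ labeled by $h$. The \emph{distribution-fixed rate} is $\eps^*(\D,m)=\inf_\A\eps_\A(\D,m)$.
\end{definition}

\begin{definition}[Smart learning]
A learner $\A$ is \emph{$(\alpha,\sigma)$-smart} if
\[
\eps_\A(\D,\sigma(m,\eta))\le\alpha\,\eps^*(\D,m)+\eta
\]
for all marginals $\D$, all $m\ge1$ and all $\eta\in(0,1)$.
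\end{definition}

This parameterization is that of \cite{DP26a}. Every certifiable rate is at least $\eps^*$, so a smart learner is relatively smart with the same parameters. We now define the quantity that governs $\eps^*$. Put $P=(L-1)k^2$, the number of weights between hidden layers.

\begin{definition}[Cores and residual mass]
A \emph{core} is a set $B=V\cup A$, where $V\subseteq E$ is a linear subspace and $A\subset\X$ is finite. Its cost is
\[
\cost(B)=|A|+k\dim V+P\cdot\id[V\ne\{0\}].
\]
The \emph{residual mass} of $\D$ is $\tau(\D,s)=\min\{\D[\X\setminus B]:\cost(B)\le s\}$. A core is \emph{optimal at price $s$} if it minimizes $\cost(B)+s\,\D[\X\setminus B]$.
\end{definition}

Comparison with the empty core shows that a core optimal at price $s$ has cost at most $s$.

For example, let $\D$ be uniform on $r$ line segments whose endpoints are affinely independent. Covering a constant fraction of $\D$ costs $\Theta(kr+P)$, whatever the value of $d$. If $\D$ is Gaussian, then $\tau(\D,s)=1$ for all $s<k(d+1)+P$. The same is true of any atomless marginal on the curve $(t,t^2,\dots,t^d)$. Thus the residual mass gives no credit for lying on a low-dimensional manifold unless that manifold is flat.

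\section{Realizable Setting: ERM is Smart}\label{sec:realizable}

Our main theorem determines the distribution-fixed learning curve of every marginal.

\begin{theorem}\label{thm:curve}
For every marginal $\D$ and every $\eta\in(0,1)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $m\ge1$ and $s\ge C\,m\log^2k\cdot\eta^{-2}\log(2/\eta)$, then
\[
\eps^*(\D,m)\ge\tfrac12\tau(\D,s)-\eta.
\]
\item If $s\ge1$ and $M\ge C\,sL\log(kL)\cdot\eta^{-1}\log(2/\eta)$, then
\[
\eps^*(\D,M)\le\tfrac12\tau(\D,s)+\eta
\qquad\text{and}\qquad
\eps_\erm(\D,M)\le\tau(\D,s)+\eta.
\]
\end{enumerate}
\end{theorem}

Part (ii) is routine, and the substance is in part (i). Together they give smartness.

\begin{theorem}\label{thm:smart}
Let $\sigma(m,\eta)=\left\lceil C\,mL\log^3(kL)\cdot\eta^{-3}\log^2(2/\eta)\right\rceil$. Every ERM learner for $\N$ is $(2,\sigma)$-smart. There is also a supervised learner that is $(1,\lceil\sigma/\eta\rceil)$-smart.
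\end{theorem}

We outline the lower bound before proving it. Distribution-fixed learning is easiest to understand for linear classifiers. If every low-dimensional subspace of the feature space has small probability, then a change of coordinates makes the feature directions nearly isotropic, and a few labels say almost nothing about a Gaussian weight vector. We therefore look for a linear class inside $\N$. We show that one can always be found whose features are spread over about $s/\log^2k$ dimensions, on almost all of the mass outside an optimal core. The feature map depends on $\D$, but not on the sample.

We do not know whether the dependence on depth is needed. It enters only through the VC dimension in part (ii).

\begin{open}
Is there an $(O(1),\sigma)$-smart learner for $\N$ with $\sigma(m,\eta)\le m\cdot\mathrm{poly}(\log(kL),1/\eta)$?
\end{open}

\subsection{Formal Proof of Theorem~\ref{thm:curve}}

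A feature map $\Phi:\X\to\RR^N$ is \emph{admissible} if, for every $w\in\RR^N$, the classifier $h_w=\id[\langle w,\Phi\rangle>0]$ is a pointwise limit of a sequence in $\N$. By dominated convergence, allowing such limits as targets does not change $\eps_\A$ for any learner $\A$. A finite measure $\mu$ is \emph{$\theta$-spread under $\Phi$} if
\[
\mu[\{x:\Phi(x)\in W\}]\le\theta\dim W\qquad\text{for every linear subspace }W.
\]
When $\Phi$ is the identity we simply say \emph{$\theta$-spread}. The following structural theorem is proved in Section~\ref{sec:linear}.

\begin{theorem}\label{thm:linear}
Let $\D$ be any marginal, let $s\ge1$ and $\gamma\in(0,\frac12]$, and let $B$ be optimal at price $s$. There are an admissible $\Phi$ and a set $G$ with $\D[G]\ge(1-\gamma)\D[\X\setminus B]$ such that $\D|_G$ is $\theta$-spread under $\Phi$, where
\[
\theta=\frac{C\log^2k\cdot\log(1/\gamma)}{s}.
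\]
\end{theorem}

The next lemma, proved in Appendix~\ref{app:spread}, says that spread features are hard to learn.

\begin{lemma}\label{lem:hard}
Let $\mu$ have total mass $p$ and be $\theta$-spread under $\Phi$. There is a distribution of $w$ with the following property. If $Y$ is jointly distributed with $w$ and the predictor $f$ is computed from $Y$ and independent randomness, then
\[
\EE\,\mu[f\ne h_w]\ge\frac p2-\sqrt{p\,\theta\,I(w;Y)}.
\]
\end{lemma}

For part (i), apply Theorem~\ref{thm:linear} with $\gamma=\eta/2$. Since $\cost(B)\le s$, we have $\D[G]\ge\tau(\D,s)-\eta/2$. The assumption on $s$ gives $\theta m\le\eta^2/4$. Draw the target $h_w$ as in Lemma~\ref{lem:hard} with $\mu=\D|_G$, and let $Y$ be the training sample. The unlabeled points are independent of $w$ and the labels are $m$ bits, so $I(w;Y)\le m$. Every learner therefore has expected error at least
\[
\tfrac12\D[G]-\sqrt{\theta m}\ge\tfrac12\tau(\D,s)-\eta.
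\]

For part (ii), consider a core $B=V\cup A$. If $V$ meets $\X$, then a network restricted to this flat is a network with
\[
k\dim V+(L-1)k(k+1)+k+1\le3(k\dim V+P)
\]
parameters. The set $A$ adds at most $|A|$ to the VC dimension. By Fact~\ref{fact:vc}(a),
\begin{equation}\label{eq:vc}
\text{the VC dimension of $\N$ on $B$ is at most }C\,\cost(B)\,L\log(kL).
\end{equation}
Take $B$ attaining $\tau(\D,s)$. By Fact~\ref{fact:vc}(b), applied to the error regions inside $B$, the expected probability that ERM errs at a point of $B$ is at most $\eta$. This gives the bound on $\eps_\erm$. A learner that knows $\D$ can follow ERM on $B$ and toss a fair coin elsewhere, which gives the bound on $\eps^*$.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:smart}}

Let $s$ be the smallest value allowed in Theorem~\ref{thm:curve}(i), and let $M$ be as in part (ii). Then
\[
\eps_\erm(\D,M)\le\tau(\D,s)+\eta\le2\eps^*(\D,m)+3\eta.
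\]
Replacing $\eta$ by $\eta/3$ proves the first claim.

The second learner splits its sample into two halves of size $M$ and runs ERM on the first half to obtain $h$. For a core $B$, let $h^B$ follow $h$ on $B$ and toss a fair coin elsewhere. The learner returns the $h^B$ that minimizes its error on the second half, counting a coin toss as half an error, plus the penalty $C\sqrt{(1+\cost(B))/M}$.

Subspaces of dimension at most $r$ have VC dimension at most $r$, because a shattered set must be linearly independent. Hence cores of cost at most $r$ have VC dimension $O(r)$. Condition on $h$, and let $\Delta_r$ be the largest gap between the empirical and true errors of $h^B$ over these cores. Fact~\ref{fact:vc}(d) gives $\EE\Delta_r=O(\sqrt{(1+r)/M})$. For a large enough penalty constant, the bounded differences inequality summed over $r=0,1,\dots$ gives
\[
\EE\sup_r\left(\Delta_r-C\sqrt{(1+r)/M}\right)_+=O(1/\sqrt M).
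\]
Comparing with the core attaining $\tau(\D,s)$, the learner's expected error is therefore at most
\[
\tfrac12\tau(\D,s)+\eta+O\big(\sqrt{s/M}\big)\le\eps^*(\D,m)+2\eta+O\big(\sqrt{s/M}\big).
\]
It remains to require $M\ge s/\eta^2$ as well, and to rescale $\eta$.\hfill\qed

\section{A Hard Linear Class for Every Marginal}\label{sec:linear}

A \emph{wedge} is a set $R=\{x:\id[a(x)>0]\ne\id[b(x)>0]\}$, where $a$ and $b$ are affine. In the limit, four ReLUs can apply an arbitrary affine function on a wedge, up to a fixed sign pattern, and output zero elsewhere. To prove Theorem~\ref{thm:linear}, we would like to cover the marginal with about $k$ thin wedges, each of which still sees nearly the full dimension of the data. In the example of $r$ segments, a wedge should cut a short piece out of many segments at once. A wedge that swallows a few whole segments is of little use. The next lemma shows that a good wedge always exists.

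\begin{lemma}[Thin wedges]\label{lem:wedge}
Let $\rho\in(0,1]$, and let $\mu$ be a nonzero $\lambda$-spread measure on $\X$ whose atoms have mass at most $\rho\lambda$. There are a wedge $R$ and a subspace $W$ such that $\mu[R\setminus W]\ge\rho\,\mu[\X]$ and $\mu|_{R\setminus W}$ is $C\rho\lambda\log^2(2/\rho)$-spread under the quotient map $E\to E/W$.
\end{lemma}

Keeping each point independently with probability $\rho$ would multiply both the mass and the spread parameter by $\rho$. The lemma says that a single wedge does nearly as well.

The proof compares covering numbers at two nearby scales. We find a family of halfspaces with $n$ degrees of freedom whose covering number at scale $\rho$ is about $(1/\rho)^n$. If every thin wedge were concentrated on a subspace of much smaller dimension, then a coarse cover could be refined too cheaply.

\subsection{Formal Proof of Lemma~\ref{lem:wedge}}

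Dividing $\mu$ and $\lambda$ by $\mu[\X]$, we may assume that $\mu$ is a probability measure. Put $t=\lceil4\log_2(3/\rho)\rceil$. We need two geometric lemmas, which are proved in Appendix~\ref{app:geometry}. The first is our counting version of the Sylvester--Gallai theorem.

\begin{lemma}\label{lem:sg}
Let $\mu$ be a probability measure as in Lemma~\ref{lem:wedge}. Let $n\ge1$ be an integer with $200\,tn\lambda\le1$, and let $M=\lceil n/\rho\rceil$. Draw $z_1,\dots,z_n,y_1,\dots,y_M$ independently from $\mu$. With probability at least $6^{-n}$, the $z_i$ are linearly independent and their span contains none of the $y_j$.
\end{lemma}

The second says that the vertices of a hyperplane arrangement cannot be concentrated on a few cells. Given $a_1,\dots,a_M\in\RR^{n+1}$ and $\chi\in\{\pm1\}^M$, call an $n$-element set $J\subseteq[M]$ a \emph{vertex of $\chi$} if $(a_i)_{i\in J}$ is linearly independent and some $u$ satisfies
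\begin{equation}\label{eq:face}
\langle u,a_i\rangle=0\ \text{ for }i\in J,\qquad\chi_i\langle u,a_i\rangle>0\ \text{ for }i\notin J.
\end{equation}
Let $v(\chi)$ be the number of vertices of $\chi$.

\begin{lemma}\label{lem:moment}
For all $M>n\ge1$ and all $a_1,\dots,a_M\in\RR^{n+1}$, we have $\sum_\chi v(\chi)^{3/2}\le C^n\binom Mn$.
\end{lemma}

These two lemmas give the covering bound. Distances between classifiers are disagreement probabilities under $\mu$.

\begin{lemma}\label{lem:cover}
In the setting of Lemma~\ref{lem:sg}, suppose that $\rho\le1/8$. There is a family $\F$ of halfspaces, of VC dimension at most $n+1$, such that every $2\rho$-cover of $\F$ by arbitrary classifiers has at least $(c_0/\rho)^n$ members. Here $c_0\in(0,1)$ is an absolute constant.
\end{lemma}

\begin{proof}
A Gaussian linear map $T:E\to\RR^{n+1}$ almost surely preserves the linear independence of any fixed tuple of at most $n+1$ vectors. By Fubini's theorem, we can fix a $T$ that does so for almost every such tuple drawn from $\mu$. Let $\F=\{\id[\langle u,Tx\rangle>0]:u\in\RR^{n+1}\}$, and let $f_1,\dots,f_N$ be a $2\rho$-cover of $\F$.

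For a linearly independent tuple $z=(z_1,\dots,z_n)$, let $u_z$ be a unit vector orthogonal to all the $Tz_i$. Let $f_z$ be the first member of the cover within $2\rho$ of the halfspace defined by $u_z$. Say that a point $y$ \emph{conforms} to $z$ if $y\notin\spn z$ and $f_z(y)=\id[\langle u_z,Ty\rangle>0]$. Since $\mu[\spn z]\le n\lambda\le\frac12$, the conforming points have probability at least
\[
1-\mu[\spn z]-2\rho\ge(1-\mu[\spn z])(1-4\rho).
\]
By Lemma~\ref{lem:sg} and the bound $M\le2n/\rho$, the probability that $z$ is independent and that $M$ further random points all conform to it is at least $6^{-n}(1-4\rho)^M\ge(6\cdot4^8)^{-n}$.

Now draw $M+n$ points and apply $T$ to them. The cover induces a set $\Sigma$ of at most $N$ sign vectors on these points. If an $n$-subset is independent and all the other points conform to it, then almost surely it is a vertex of some $\chi\in\Sigma$. H\"older's inequality and Lemma~\ref{lem:moment} give
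\[
(6\cdot4^8)^{-n}\binom{M+n}n\le\EE\sum_{\chi\in\Sigma}v(\chi)\le N^{1/3}\left(C^n\binom{M+n}n\right)^{2/3}.
\]
Hence $N\ge c_0^n\binom{M+n}n\ge(c_0/\rho)^n$.
\end{proof}

We can now prove Lemma~\ref{lem:wedge}. Let $C_0\ge1$ be the constant in Haussler's bound, Fact~\ref{fact:vc}(c), and put $K=2^{12}C_0/c_0$.

Two cases are immediate, both with $W=\{0\}$. If $\rho>1/K$, take $R=\X$. If $\rho\le1/K$ and $200t^2\lambda>1$, use Fact~\ref{fact:slice} to choose a halfspace $R$ with mass between $\rho$ and $\rho+\rho\lambda$. Then $R$ is a wedge, and $\mu|_R$ is spread with parameter $\rho+\rho\lambda\le201t^2\rho\lambda$.

In the remaining case, let $j=\lfloor1/(200t^2\lambda)\rfloor\ge1$ and $n=jt$, and take $\F$ from Lemma~\ref{lem:cover}. We claim that some wedge $R$ satisfies
\begin{equation}\label{eq:claim}
\mu[R]\le K\rho,\qquad\mu[R\setminus W]>\rho\ \text{ for every subspace $W$ with }\dim W\le j.
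\end{equation}

Let $\W$ be the family of sets $R\cap W$, where $R$ is a wedge and $\dim W\le j$. If $\W$ shatters $r\ge j$ points, they all lie in one subspace of dimension at most $j$. On that subspace, halfspaces and subspaces each have VC dimension at most $j$. Sauer's lemma gives $2^r\le(er/j)^{3j}$, so $r<20j$.

Suppose that no wedge satisfies \eqref{eq:claim}. Choose a $K\rho$-cover of $\F$ by members of $\F$, and a $\rho$-cover of $\W$, both as in Haussler's bound. Each $h\in\F$ differs from a member of the first cover on a wedge of mass at most $K\rho$. By our supposition, that wedge is within $\rho$ of a set in $\W$. The symmetric differences of members of the two covers therefore form a $2\rho$-cover of $\F$, and
\[
\left(\frac{c_0}\rho\right)^n\le\left(\frac{C_0}{K\rho}\right)^{n+1}\left(\frac{C_0}\rho\right)^{20j}.
\]
Since $C_0\le1/\rho\le2^{t/4}$, this gives $2^{12n}\le(C_0/\rho)^{21j}\le2^{10.5n}$. The contradiction proves the claim.

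Take $R$ as in \eqref{eq:claim}, and let $\theta=K\rho/j\le400Kt^2\rho\lambda$. Choose $W$ to maximize $\mu[R\cap W]-\theta\dim W$. Comparison with $\{0\}$ gives $\dim W\le\mu[R]/\theta\le j$, so $\mu[R\setminus W]>\rho$. Comparison with any $W'\supseteq W$ gives $\mu[(R\cap W')\setminus W]\le\theta\dim(W'/W)$, which is the required spread.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:linear}}

Put $\ell=\lfloor k/8\rfloor\ge k/16$ and $q=\ell^2\lfloor L/2\rfloor\ge P/512$. The following lemma, proved in Appendix~\ref{app:gates}, is all that we need to know about the expressive power of $\N$.

\begin{lemma}\label{lem:gates}
Let $a_i,u_i$ for $i\le2\ell$ and $\xi$ be affine functions, and let $\psi(y)=\beta_0+\sum_{i\le q}\beta_i\id[y>\alpha_i]$ be a step function. If $F=\sum_{i\le2\ell}\id[a_i>0]\,u_i+\psi(\xi)$, then $\id[F>0]$ is a pointwise limit of a sequence in $\N$.
\end{lemma}

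Let $B=V\cup A$ and $\mu=\D|_{\X\setminus B}$. By optimality, we gain nothing by adding a point to $A$ or by replacing $V$ with $V+W$. Thus, for all points $x$ and subspaces $W$,
\begin{equation}\label{eq:opt}
\mu[\{x\}]\le\frac1s,\qquad\mu[W]\le\frac{k\dim W+P}s.
\end{equation}
Let $\lambda=2k/s$, and let $W_0$ maximize $\mu[W]-\lambda\dim W$. Then $\mu[W_0]\ge\lambda\dim W_0$. With \eqref{eq:opt}, this gives $k\dim W_0\le P$ and $\mu[W_0]\le2P/s$. Comparing $W_0$ with $W_0+W$ shows that $\mu|_{\X\setminus W_0}$ is $\lambda$-spread. We construct features for the two parts of $\mu$ separately.

\paragraph{Inside $W_0$.}
By Fact~\ref{fact:slice}, there are an affine $\xi$ and $q$ thresholds that divide $\mu|_{W_0}$ into $q+1$ slabs, each of mass at most $\frac{2P}{s(q+1)}+\frac1s\le\frac{1025}s$. Let $\Phi_0(x)\in\RR^{q+1}$ be the standard basis vector indexed by the slab containing $x$. A subspace of dimension $r$ contains at most $r$ basis vectors, so $\mu|_{W_0}$ is $(1025/s)$-spread under $\Phi_0$.

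\paragraph{Outside $W_0$.}
Let $\rho=\min\{1,\log(1/\gamma)/\ell\}$. Then $\rho\ge1/(2k)$, so all atoms have mass at most $\rho\lambda$. Start with $Y_1=\X\setminus(B\cup W_0)$. For $i=1,\dots,\ell$, apply Lemma~\ref{lem:wedge} to $\mu|_{Y_i}$. It yields a subspace $W_i$ and a wedge $R_i$ defined by affine functions $a_i,b_i$. (If no mass remains, take $R_i$ empty.) Set
\[
G_i=Y_i\cap(R_i\setminus W_i),\qquad Y_{i+1}=Y_i\setminus G_i.
\]
Then $\mu[Y_{\ell+1}]\le(1-\rho)^\ell\mu[\X]\le\gamma\,\mu[\X]$. Each $\mu|_{G_i}$ is $\theta_1$-spread under $E\to E/W_i$, where
\[
\theta_1=C\rho\lambda\log^2(2/\rho)=O\big(\log^2k\cdot\log(1/\gamma)/s\big).
\]

Define $\Phi_i(x)=(\id[a_i(x)>0]-\id[b_i(x)>0])\,x$ and $\Phi=(\Phi_0,\Phi_1,\dots,\Phi_\ell)$. This map is admissible by Lemma~\ref{lem:gates}. Let $\pi_i$ be the linear map that extracts the $i$th block and reduces it modulo $W_i$. On $G_i$ we have $\pi_i\Phi(x)=\pm x\bmod W_i$. On $Y_{i+1}$, and hence on all later pieces, we have $\pi_i\Phi(x)=0$.

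Given a subspace $U$ of the feature space, let $U_i=U\cap\ker\pi_1\cap\dots\cap\ker\pi_{i-1}$. If $x\in G_i$ and $\Phi(x)\in U$, then $\Phi(x)\in U_i$. Therefore
\[
\sum_{i=1}^\ell\mu[\{x\in G_i:\Phi(x)\in U\}]\le\theta_1\sum_{i=1}^\ell\dim\pi_i(U_i)=\theta_1\sum_{i=1}^\ell(\dim U_i-\dim U_{i+1})\le\theta_1\dim U.
\]
Projecting $U$ onto the block $\Phi_0$ shows that $\mu[\{x\in W_0:\Phi(x)\in U\}]\le(1025/s)\dim U$. The set $G=\X\setminus(B\cup Y_{\ell+1})$ thus satisfies the theorem with $\theta=\theta_1+1025/s$.\hfill\qed

\section{Agnostic Labels and Tied Weights}\label{sec:beyond}

We now vary the labels and then the architecture. Let $\eps^\ag_\A(\D,m)$ be the supremum, over all distributions of labeled examples with marginal $\D$, of the expected error of $\A$ minus the infimal error in $\N$. Let $\eps^{\ag,*}=\inf_\A\eps_\A^\ag$. In this setting no additive error is needed.

\begin{theorem}\label{thm:agnostic}
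For every marginal $\D$, every $m\ge1$ and every $M\ge mL\log^3(kL)\log^2(km)$,
\[
\eps^\ag_\erm(\D,M)\le C\,\eps^{\ag,*}(\D,m).
\]
\end{theorem}

\begin{proof}
Write $\eps=\eps^{\ag,*}(\D,m)$, and let $T$ be the least integer with $2^T\ge m\log^2k$. For $0\le i\le T$, let $B_i$ be optimal at price $2^i$ and put $p_i=\D[\X\setminus B_i]$. We may take $B_0$ to be the empty core, so $p_0=1$.

Fix $i$ and apply Theorem~\ref{thm:linear} to $B_i$ with $\gamma=\frac12$. This gives a set $G$ of mass $p\ge p_i/2$ with $\theta=C2^{-i}\log^2k$. Draw $w$ as in Lemma~\ref{lem:hard}. Let the label agree with $h_w$ with probability $(1+\beta)/2$ on $G$, and let it be a fair coin elsewhere. Since $h_w$ is a limit of members of $\N$, the excess error of a predictor $f$ is $\beta\,\D|_G[f\ne h_w]$. The training sample carries information at most $mp\beta^2$ about $w$. With $\beta=\min\{1,1/(4\sqrt{\theta m})\}$, Lemma~\ref{lem:hard} gives $\eps\ge\beta p/4$. As $2^i\le2m\log^2k$, we conclude that
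\[
p_i\le H2^{-i/2},\qquad\text{where }H=C\eps\sqrt m\log k.
\]

Let $r_i=\cost(B_i)+2^ip_i$. Using $B_i$ as a candidate at price $2^{i+1}$ gives $r_{i+1}\le r_i+2^ip_i$. Since $r_0=p_0\le H$, we get $\cost(B_i)\le r_i\le4H2^{i/2}$.

For $1\le i\le T$, let $X_i=B_i\setminus(B_0\cup\dots\cup B_{i-1})$. Then $\D[X_i]\le p_{i-1}$, so $\D[X_i]\cost(B_i)\le6H^2$. By \eqref{eq:vc} and Fact~\ref{fact:vc}(d), the points of $X_i$ contribute at most $CH\sqrt{L\log(kL)/M}$ to the expected uniform deviation between empirical and true errors over $\N$. The points outside all the $B_i$ contribute at most $2p_T\le C\eps$. The excess error of ERM is at most twice the uniform deviation, so
\[
\eps^\ag_\erm(\D,M)\le C\eps\left(1+T\log k\,\sqrt{mL\log(kL)/M}\right).
\]
Since $T=O(\log(km))$, the theorem follows.
\end{proof}

Next consider two neurons that share a weight vector:
\[
\mathcal T_d=\big\{x\mapsto\id[\mathrm{ReLU}(v\cdot x)+\mathrm{ReLU}(-v\cdot x)>1]:v\in\RR^d\big\}.
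\]
This is a convolutional unit with one filter, pooled over the two patches $x$ and $-x$. Although $\mathcal T_d\subseteq\N$, it admits no dimension-free smartness guarantee.

\begin{theorem}\label{thm:tied}
For every $\eta\in(0,\frac12)$ there are $m$ and $c_\eta>0$ such that the following holds for all large $d$. There is a family of marginals on $\RR^d$, each with $\eps^*(\D,m)\le\eta$ for the class $\mathcal T_d$, such that for every learner $\A$ and every $M\le c_\eta d$, some member has $\eps_\A(\D,M)\ge\frac12-\eta$.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $O(\eta)$ in place of $\eta$. For $\vartheta\in\RR^d$, let $\D_\vartheta$ be the law of $x=g\vartheta+rz$. Here $g\sim N(0,1)$, $z\sim N(0,I_d)$, and $r$ is uniform on $\{\eta^{2i}:1\le i\le\lceil1/\eta\rceil\}$, all independently.

Fix $v$, whose classifier is $\id[|v\cdot x|>1]$. At most one value of $r$ has $\eta<r\|v\|<1/\eta$. When $r\|v\|\ge1/\eta$, the label is $1$ except with probability $O(\eta)$. When $r\|v\|\le\eta$, the label is $\id[|g\,v\cdot\vartheta|>1]$ except with probability $O(\eta)$, because $\PP\big[\,\big||ag|-1\big|\le y\,\big]\le Cy$ for all $a\in\RR$ and $y>0$. So the label is $O(\eta)$-close to $\id[r\ge r_0\text{ or }|g|>g_0]$ for some $r_0$ and $g_0$. Rounding $g_0$ to a quantile leaves $O(\eta^{-2})$ such functions. Choosing one nearby hypothesis for each, when there is one, gives an $O(\eta)$-cover of $\mathcal T_d$. Minimizing training error over this cover achieves error $O(\eta)$ with $m=O(\eta^{-2}\log(1/\eta))$ samples.

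For the lower bound, draw $\vartheta\sim N(0,I_d/d)$ and use the target $v=\vartheta/g_*$, where $g_*$ is the median of $|g|$. For large $d$, the label of the test point $x$ equals $\id[|g|>g_*]$ except with probability $O(\eta)$. The training sample $S$ satisfies
\[
I(\vartheta;S)\le M\left(\log2+\EE\frac{g^2\|\vartheta\|^2}{2r^2}\right)=O_\eta(M).
\]
Compare the law of $(g,r,x,S)$ with the law obtained by replacing $x$ with $rz$. Put $a=g^2/(r^2d)$. Given $(g,r)$, corresponding coordinates of $x$ and $\vartheta$ have squared correlation at most $a$. By Fact~\ref{fact:gauss}(b), the divergence between the two laws is
\[
I(x;S\mid g,r)+\EE\Big[\frac d2\big(a-\log(1+a)\big)\Big]\le\EE[a]\,I(\vartheta;S)+\frac d4\EE[a^2]=O_\eta\Big(\frac{M+1}d\Big).
\]
Under the second law, $(x,S)$ is independent of $g$, so every prediction of $\id[|g|>g_*]$ errs with probability $\frac12$. Pinsker's inequality and averaging over $\vartheta$ finish the proof.
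\end{proof}

Our lower bound for $\N$ used the freedom to give different neurons unrelated weights. Theorem~\ref{thm:tied} shows that some such freedom is necessary, but it concerns a single filter.

\begin{open}
Do wide convolutional or attention networks admit smart learners whose blowup, at fixed depth and accuracy, is polylogarithmic in their size?
\end{open}

\appendix

\section{Standard Tools}\label{app:tools}

\begin{fact}\label{fact:vc}
In parts (b)--(d), let $\mathcal C$ be a family of sets of VC dimension at most $v$, where $v\ge1$, in any probability space.
\begin{enumerate}[label=(\alph*)]
\item \cite{BHLM19} The classifiers computed by a ReLU architecture with $w$ parameters, $L$ hidden layers and $U\ge2$ non-input units have VC dimension $O(wL\log U)$.
\item \cite{BEHW89} If $M\ge Cv\log(2/\eta)/\eta$, then with probability at least $1-\eta/2$, a sample of size $M$ meets every member of $\mathcal C$ of probability at least $\eta/2$.
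\item \cite{Hau95} For $\delta\in(0,1]$, the family $\mathcal C$ has a $\delta$-cover by at most $(C_0/\delta)^v$ of its own members, where $C_0$ is an absolute constant.
\item If all members of $\mathcal C$ lie in a set of probability $p$, then the expected largest gap between their empirical and true probabilities on $M$ samples is at most $C\sqrt{vp/M}$.
\end{enumerate}
\end{fact}

For (d), symmetrize and condition on the number $M'$ of samples in the set. The expected supremum of the Rademacher sum is $O(\sqrt{vM'})$ \cite{BBL05}, and $\EE M'=pM$.

\begin{fact}\label{fact:gauss}
For a random vector $X$, let $\KL(X)$ be the relative entropy of its law with respect to the standard Gaussian of the same dimension.
\begin{enumerate}[label=(\alph*)]
\item (Entropic Brascamp--Lieb inequality \cite{Bal89,CC09}.) If unit vectors $u_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^\top=I$, then $\sum_ic_i\KL(\langle u_i,X\rangle)\le\KL(X)$.
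\item (Gaussian entropy decay \cite{BGL14}.) If $Z$ is an independent standard Gaussian and $|\beta|\le1$, then $\KL(\beta X+\sqrt{1-\beta^2}Z)\le\beta^2\KL(X)$. Consequently, if $X$ is standard Gaussian and $Z$ is independent of $(X,S)$, then $I(\beta X+\sqrt{1-\beta^2}Z;S)\le\beta^2I(X;S)$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:slice}
Let $\mu$ be a finite measure on $\X$ whose atoms have mass at most $\beta$. There is an affine $\xi$ such that for every $y\in(0,\mu[\X])$, some threshold $\alpha$ satisfies $y\le\mu[\xi\le\alpha]\le y+\beta$.
\end{fact}

\begin{proof}
A Gaussian linear functional separates any two distinct points almost surely. By Fubini's theorem, some $\xi$ separates $(\mu\times\mu)$-almost every pair of distinct points. On each level set of $\xi$, the measure $\mu$ is then zero or a single atom. Take the least $\alpha$ with $\mu[\xi\le\alpha]\ge y$.
\end{proof}

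\section{Missing Proofs from Section~\ref{sec:realizable}}\label{app:spread}

We first prove the form of Forster's transform \cite{For02} that we need.

\begin{lemma}\label{lem:forster}
Let $\Q$ be a $\lambda$-spread probability measure on $\RR^N$. There is a positive definite matrix $A$ such that the unit vectors $u_x=A^{1/2}x/\|A^{1/2}x\|$ satisfy $\EE_{x\sim\Q}[u_xu_x^\top]\preceq2\lambda I$.
\end{lemma}

\begin{proof}
Since $\Q[\{0\}]=0$, we may normalize so that $\|x\|=1$. There is a $\delta\in(0,1)$ such that
\[
\Q[\mathrm{dist}(x,W)\le\delta]\le\tfrac32\lambda\dim W\qquad\text{for every subspace }W.
\]
Otherwise, counterexamples with $\delta\to0$ would have a subsequence converging to a nonzero $W$ with $\Q[W]\ge\frac32\lambda\dim W$.

We minimize $\Psi(A)=\EE\log(x^\top Ax)-2\lambda\log\det A$ over $0\prec A\preceq I$. Write the eigenvalues of $A$ as $e^{-b_1}\le\dots\le e^{-b_N}$ and put $b_{N+1}=0$. Let $W_j$ be the span of the first $j$ eigenvectors, and let $J(x)\ge1$ be the least $j$ with $\mathrm{dist}(x,W_j)\le\delta$. Then $x^\top Ax\ge\delta^2e^{-b_{J(x)}}$, and
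\[
\EE\,b_{J(x)}=\sum_j(b_j-b_{j+1})\,\Q[J(x)\le j]\le\tfrac32\lambda\sum_jb_j.
\]
Hence $\Psi(A)\ge2\log\delta+\frac\lambda2\sum_jb_j$. The sublevel sets of $\Psi$ are therefore compact, and a minimizer $A$ exists. For a unit vector $v$ and small $y\ge0$, the matrix $A^{1/2}(I-yvv^\top)A^{1/2}$ is feasible. The derivative of $\Psi$ along this path at $y=0$ is $2\lambda-\EE\langle v,u_x\rangle^2$, and it must be nonnegative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

Assume $p>0$. Apply Lemma~\ref{lem:forster} to the law of $\Phi(x)$ for $x\sim\mu/p$, with $\lambda=\theta/p$, and write $u_x$ for the unit vector associated with $\Phi(x)$. Let $w=A^{1/2}g$ for a standard Gaussian $g$, so that $h_w(x)=\id[\langle g,u_x\rangle>0]$.

For any random vector $X$ we have
\begin{equation}\label{eq:bl}
\EE_x\KL(\langle u_x,X\rangle)\le2\lambda\,\KL(X).
\end{equation}
If $x$ has finite support, this follows from Fact~\ref{fact:gauss}(a), after adding rank-one terms to $\EE[u_xu_x^\top]/(2\lambda)$ to reach $I$. In general, truncate the integrand at a finite level. By Carath\'eodory's theorem, some finitely supported law gives the same mean to both $u_xu_x^\top$ and the truncated integrand. Now let the truncation level grow.

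Apply \eqref{eq:bl} to the conditional law of $g$ given $Y$, whose relative entropy has mean $I(w;Y)$. Pinsker's and Jensen's inequalities give
\[
\EE_{x,Y}\left|\PP[h_w(x)=1\mid Y]-\tfrac12\right|\le\sqrt{\lambda\,I(w;Y)}.
\]
So any predictor computed from $Y$ errs with probability at least $\frac12-\sqrt{\lambda I(w;Y)}$ under $\mu/p$. Multiplying by $p$ proves the lemma.\hfill\qed

\section{Missing Proofs from Section~\ref{sec:linear}}\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:sg}}

We use a standard entropy bound. Let $\Omega$ be a finite set of $t$-tuples. For $\omega\in\Omega$, let $\deg(\omega)$ be the number of positions $b$ such that another member of $\Omega$ differs from $\omega$ only in position $b$. For a uniform $\omega\in\Omega$, the chain rule for entropy in bits gives
\begin{equation}\label{eq:degree}
\EE\deg(\omega)\le\sum_bH(\omega_b\mid\omega_{-b})\le H(\omega)=\log_2|\Omega|.
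\end{equation}

Let $J=2tn$, so that $J\lambda\le0.01$. Draw $z_1,\dots,z_J,y_1,\dots,y_M$ independently from $\mu$, and give each index in $[J]$ an independent uniform color in $[t]$. Call a set of indices \emph{clear} if the corresponding $z_i$ are linearly independent and their span contains none of $y_1,\dots,y_M$. We must show that $[n]$ is clear with probability at least $6^{-n}$.

\paragraph{Good indices.}
Fix $i\in[J]$. Let $Z$ consist of those members of $(z_j)_{j\ne i}$ that are outside the span of the other members of this family. The set $Z$ is linearly independent. Let $Z_b$ be its part of color $b$, and let $U=\spn Z$. If $i$ has color $b$, call $i$ \emph{good} when
\[
z_i\notin\spn(z_j:j\ne i)\quad\text{and}\quad\spn(Z_b,z_i)\setminus\spn(Z_b)\text{ contains none of }y_1,\dots,y_M.
\]
Any set of good indices of one color $b$ is clear. Independence follows from the first condition. Suppose that some $y_l$ lies in the span of the set, and take an index $i$ at which it has a nonzero coefficient. The other members of the set belong to the $Z_b$ defined for $i$. Thus $y_l$ violates the second condition for $i$.

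\paragraph{Each index is good with probability at least $\frac12$.}
Condition on $(z_j)_{j\ne i}$ and their colors, and write $y_0=z_i$. The sets $\spn(U,x)\setminus U$ for $x\notin U$ partition $E\setminus U$. Call them \emph{fibers}. We first discard four events.
\begin{itemize}
\item The point $y_0$ lies in $\spn(z_j:j\ne i)$. This has probability at most $J\lambda\le0.01$.
\item The point $y_0$ equals one of $y_1,\dots,y_M$. This has probability at most $M\rho\lambda\le2n\lambda\le0.01$.
\item The fiber of $y_0$ has mass more than $10\lambda$. There are fewer than $1/(10\lambda)$ such fibers, and together they span at most $J+1/(10\lambda)$ dimensions. So this has probability at most $0.11$.
\item The fiber of $y_0$ has mass at most $10\lambda$ but contains at least $2/\rho$ of $y_1,\dots,y_M$. The expected count is at most $10\lambda M\le0.1/\rho$, so this has probability at most $0.05$.
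\end{itemize}
Outside these events, $y_0$ is not repeated and its fiber contains at most $3/\rho$ of $y_0,\dots,y_M$.

Fix a representative $x_*$ of each fiber. Every point of that fiber is a nonzero multiple of a unique vector $x_*+\omega_1+\dots+\omega_t$ with $\omega_b\in\spn Z_b$. Distinct points of $\X$ in the fiber receive distinct tuples $\omega$. For $y\notin U$, we have $y'\in\spn(Z_b,y)\setminus\spn Z_b$ exactly when $y'$ is in the fiber of $y$ and their tuples agree outside position $b$.

Apply \eqref{eq:degree} to the distinct sample points in each fiber that contains at most $3/\rho$ of $y_0,\dots,y_M$. The degrees of all these points sum to at most $(M+1)\log_2(3/\rho)$. The points $y_0,\dots,y_M$ are exchangeable, and the color of $i$ is uniform and independent of them. So the probability that none of the four events occurs and $i$ is still not good is at most $\log_2(3/\rho)/t\le0.25$. The five bounds sum to less than $\frac12$.

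\paragraph{Counting clear sets.}
Let $X$ be the number of good indices of color $1$. By symmetry among the colors, $\EE X\ge J/(2t)=n$. The number of clear $n$-sets of color $1$ is at least $\binom Xn\ge X-n+1$. Whether a set is clear does not depend on the colors, so taking expectations gives
\[
1\le\binom Jnt^{-n}\,\PP\big[[n]\text{ is clear}\big]\le(2e)^n\,\PP\big[[n]\text{ is clear}\big].
\]
Since $2e<6$, the lemma follows.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:moment}}

The argument adapts the deletion and restriction induction of \cite{ESS93,AMS94}. An exponent below $2$ lets us keep the dependence on the dimension singly exponential.

Call $M>r$ vectors in $\RR^{r+1}$ \emph{generic} if every $r+1$ of them are linearly independent. Each vertex of each sign vector survives a small perturbation of the $a_i$, so we may assume that they are generic. For a generic configuration and $j\le r$, let $f_j(\chi)$ be the number of $j$-element sets $J$ for which \eqref{eq:face} has a solution. Let $\Psi_j(M,r)$ be the maximum of $\sum_\chi f_j(\chi)^{3/2}$ over generic configurations, and put
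\[
\kappa_j(r)=\sup_{M>r}\frac{\Psi_j(M,r)}{\binom Mr},\qquad\kappa(r)=\max_{j\le r}\kappa_j(r).
\]
We have $\kappa(0)=2$ and $\kappa(r)\ge1$. Our goal is $\kappa(n)\le C^n$.

\paragraph{Reduction to middle faces.}
If the cone $\{u\in\RR^{n+1}:\chi_i\langle u,a_i\rangle>0\text{ for all }i\}$ is empty, then every $f_j(\chi)$ is zero. Otherwise, its closure is the cone over a simple $n$-dimensional polytope, and $f_j(\chi)$ counts the faces of codimension $j$. Every face contains a vertex and every vertex lies in $2^n$ faces, so $f_j\le2^nf_n$.

Following Seidel \cite{Sei95}, choose a generic height function. Each vertex has at least $\lceil n/2\rceil$ edges going up or at least that many going down. It is therefore the lowest or the highest vertex of some face of dimension $\lceil n/2\rceil$. Hence $f_n\le2f_{\lfloor n/2\rfloor}$, and
\begin{equation}\label{eq:middle}
\kappa(n)\le2^{3(n+1)/2}\kappa_{\lfloor n/2\rfloor}(n)\le8^n\kappa_{\lfloor n/2\rfloor}(n).
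\end{equation}

\paragraph{A recurrence.}
Let $j<r$ and $M\ge r+2$. Fix an index $i$ and signs $\chi'$ for the other indices. Let $F^\pm$ be the family of $j$-sets that avoid $i$ and are counted by $f_j(\chi',\pm1)$. Each set in $F^+\cup F^-$ is counted for $\chi'$ in the configuration with $a_i$ deleted. For a set in $F^+\cap F^-$, a convex combination of the two solutions is orthogonal to $a_i$. That set is therefore counted for $\chi'$ in the configuration obtained by projecting the other vectors onto $a_i^\perp$. Both configurations are generic. By convexity,
\[
|F^+|^{3/2}+|F^-|^{3/2}\le|F^+\cup F^-|^{3/2}+|F^+\cap F^-|^{3/2}.
\]
Sum over $\chi'$ and average over $i$. A given $j$-set avoids a uniform $i$ with probability $1-j/M$, so Jensen's inequality yields
\begin{equation}\label{eq:rec}
(1-j/M)^{3/2}\,\Psi_j(M,r)\le\Psi_j(M-1,r)+\Psi_j(M-1,r-1).
\end{equation}

\paragraph{Solving the recurrence.}
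Let $j=\lfloor n/2\rfloor$ and $7n/8<r\le n$. Then $j<r$ and $3j/2\le6r/7$. We claim that
\[
\kappa_j(r)\le K_r:=\max\{32^n,\ 7\kappa_j(r-1)\}.
\]
We prove $\Psi_j(M,r)\le K_r\binom Mr$ by induction on $M$. For $M=r+1$ we have $\Psi_j\le2^{r+1}\cdot2^{3(r+1)/2}\le32^n$. For larger $M$, the right side of \eqref{eq:rec} is at most
\[
K_r\binom Mr\left(1-\frac rM+\frac r{7M}\right)\le K_r\binom Mr\left(1-\frac{3j}{2M}\right)\le K_r\binom Mr\left(1-\frac jM\right)^{3/2}.
\]
This proves the claim. Iterating it over $r$ and applying \eqref{eq:middle} gives
\[
\kappa(n)\le(8\cdot7\cdot32)^n\,\kappa(\lfloor7n/8\rfloor).
\]
Therefore $\kappa(n)\le2\cdot1792^{8n}$.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:gates}}\label{app:gates}

A \emph{gate} outputs $\id[a>0]\,u$, where $a$ and $u$ are affine functions of the previous layer. For fixed real values of $a$ and $u$,
\[
\frac{\mathrm{ReLU}(a-\delta+\delta^2u)-\mathrm{ReLU}(a-\delta)}{\delta^2}=\id[a>0]\,u\qquad\text{for all sufficiently small }\delta>0.
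\]
Take a network of gates and replace each gate by these two ReLUs. By induction on the layers, the output on any fixed input is exact for all small $\delta$. It therefore suffices to compute $F$ with $L$ layers of at most $k/2$ gates.

We first show that two consecutive layers, with $\ell$ gates each, can compute $\ell^2$ terms of $\psi(\xi)$. Write these terms as $\sum_{i,j\le\ell}\beta_{ij}\id[\xi>\alpha_{ij}]$, with the thresholds nondecreasing in lexicographic order. The first layer computes $\id[\xi>\alpha_{i1}]$ for each $i\le\ell$. Let $i^*$ be the largest $i$ with $\xi>\alpha_{i1}$, or $1$ if there is none. Every function of $i^*$ is affine in these outputs. So gate $j$ of the second layer can compute $\id[\xi>\alpha_{i^*j}]\,\beta'_{i^*j}$, where
\[
\beta'_{i1}=\beta_{i1}+\sum_{i'<i}\sum_{j\le\ell}\beta_{i'j},\qquad\beta'_{ij}=\beta_{ij}\ \text{ for }j>1.
\]
The outputs of these gates add up to the required sum.

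Using $\lfloor L/2\rfloor$ disjoint pairs of layers, we obtain all $q$ terms of $\psi$. The first layer also computes the $2\ell$ terms $\id[a_i>0]u_i$. A gate with $a=1$ passes a value through unchanged. We use one such gate in every layer to carry $\xi$, and one in every layer after the first to carry the running total. The output adds $\beta_0$ and the last terms to this total. No layer has more than $3\ell+1\le k/2$ gates.\hfill\qed

\end{document}
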